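# Certifying Implicit Regularization with a Sharp Gaussian Inequality

Claude

*Autonomous unpublished manuscript*

## Abstract

A training algorithm regularizes implicitly if its output minimizes the loss plus some penalty. Gradient matching fits such a penalty from a chosen family. It does not tell us how well the best of all penalties would do, or whether the matched stationary point is a global minimum. Here we bound the global suboptimality under the best penalty. Fix the inputs, draw the labels from $N(y_0,\sigma^2I)$, and use squared error or cross-entropy. Suppose the trained outputs are a Sobolev function of the labels, with Jacobian $J$. We prove that a single regularizer, independent of the drawn labels, makes the trained model a global minimizer up to expected excess $\sigma^2\,\mathbb E[\|J\|_*-\operatorname{tr}J]$. Nothing else is assumed about the optimizer, and the bound is sharp in every dimension. For Lipschitz algorithms, the bound per example can be estimated from a number of differentiated training runs that does not grow with the model or the dataset. The result rests on an isoperimetric inequality for vector fields: $\mathbb E\langle v(X),Y\rangle\le\mathbb E\|Dv(X)\|_*$ for arbitrarily coupled standard Gaussian vectors $X,Y$. This contains the Gaussian multi-bubble inequality of Milman and Neeman and extends it to Euclidean surface tensions.

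## 1 Introduction

A common explanation for generalization in deep learning is that training behaves like regularized empirical risk minimization (RERM), with a regularizer that nobody wrote down. For early-stopped least squares this is exact [1]. For convex losses, optimization paths can be compared with the paths of prescribed penalties [13, 17]. For nonlinear models, there are examples in which no data-independent regularizer describes the result [19, 21].

Rudoler, Tan, Hooker and Kording [16] turn the explanation into an estimation problem. They suppose that the trained weights solve an RERM problem, choose a family of regularizers, and fit its coefficients to cancel the loss gradient. This recovers several known regularizers, but it leaves the supposition itself untested. When the fit is poor, as it is for a ridge penalty under dropout, the family may be wrong or there may be no suitable regularizer at all. When the fit is perfect, it shows only stationarity, and their guarantees of global recovery require convexity.

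Our task is to bound how far an algorithm is from *global* regularized minimization, over *all* regularizers, using a quantity that can be measured at typical training runs.

The quantity we use is the influence matrix $J$, whose entry $J_{ij}$ is the response of trained output $i$ to label $j$. Regularized minimization makes $J$ symmetric and positive semidefinite (PSD). Conversely, if $J$ is symmetric PSD for every label vector, integrating it produces a regularizer. An approximate converse is much harder. Global optimality compares the models trained on distant datasets, and in high dimension the segment between two typical datasets consists mostly of atypical ones. Measurements at typical datasets say nothing directly about $J$ on that segment. We show that they suffice nonetheless, with no loss in the constant.

We make four contributions, which Appendix D compares with earlier work.

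- **A sharp certificate.** For fixed inputs, Gaussian labels and Sobolev outputs, the expected suboptimality under the best regularizer is at most $\sigma^2\mathbb E[\|J\|_*-\operatorname{tr}J]$ (Theorem 1).
- **Isoperimetry for vector fields.** We prove the Gaussian inequality behind this bound (Theorem 2). It also solves the Gaussian minimal partition problem with Euclidean surface tensions, whenever the ambient dimension is at least that of the points defining the tensions (Corollary 2).
- **Recovery and estimation.** For Lipschitz algorithms, the certificate can be estimated with a dimension-free number of differentiated runs. If the model can fit arbitrary outputs, the certificate also bounds the error of retraining with an explicit regularizer.
- **From local fits to a global regularizer.** Suppose a Lipschitz algorithm finds local minima of a penalized loss whose $r$ coefficients are refitted, differentiably, on each dataset. Then it finds global minima for one fixed regularizer, up to $O(r/n)$ per example (Corollary 1).

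## 2 Certifying implicit regularization

### 2.1 Framework for certification

**Setup.** The training inputs are fixed. A continuous map $f:\mathbb R^p\to\mathbb R^n$ sends the weights to the outputs on those inputs. For labels $y\in\mathbb R^n$, the loss is
$$\mathcal L(\theta,y)=b(\theta)-\langle y,f(\theta)\rangle+c(y),$$
with $b$ continuous. Squared error has this form. So does cross-entropy with real-valued targets, where $f$ lists the logits.

The labels are $y\sim N(y_0,\sigma^2I_n)$. This can be a noise model or a perturbation added by the experimenter. An algorithm is a Borel map $y\mapsto\hat\theta(y)$, with its initialization, batch order and dropout masks held fixed. We write $\hat y(y)=f(\hat\theta(y))$.

**Assumption 1 (Sobolev outputs).** The map $\hat y$ has a weak Jacobian $J$, and $\mathbb E\|\hat y\|^2+\mathbb E\|J\|_F^2<\infty$.

We make this assumption throughout. It holds if $\hat y$ is Lipschitz, and it excludes jumps.

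**The best possible regularizer.** A regularizer is any Borel function $\mathcal R:\mathbb R^p\to(-\infty,\infty]$ that is almost surely finite at $\hat\theta(y)$. It may depend on the inputs, the algorithm, $y_0$ and $\sigma$, but not on the draw $y$. Define
$$\mathrm{Gap}=\inf_{\mathcal R}\ \mathbb E\Big[\mathcal L(\hat\theta(y),y)+\mathcal R(\hat\theta(y))-\inf_\theta\{\mathcal L(\theta,y)+\mathcal R(\theta)\}\Big].\tag{1}$$
Transport duality identifies the minimizing regularizer.

**Proposition 1 (Duality).** We have
$$\mathrm{Gap}=\max\ \mathbb E\langle\hat y(y'),\,y-y'\rangle,\tag{2}$$
where the maximum is over couplings of two copies $y,y'$ of the labels. The infimum in (1) is attained by $\mathcal R^\star=\Phi^*\circ f-b$. Here $\Phi$ is a convex function for which $\nabla\Phi(y)$ has the law of $\hat y(y)$, and $\Phi^*$ is its convex conjugate. Almost surely, $\mathcal L+\mathcal R^\star$ has global minimizers, and they all have outputs $\nabla\Phi(y)$.

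For squared error, (2) is the *Monge gap* [18] of the map $\hat y$. Evaluating it directly requires solving an optimal transport problem in dimension $n$.

**A local bound on a global quantity.** For a square matrix $A$, define its *defect*
$$\Delta(A)=\|A\|_*-\operatorname{tr}A,$$
where $\|A\|_*$ is the sum of the singular values. The defect is nonnegative and subadditive, and it vanishes exactly on symmetric PSD matrices. In particular,
$$\Delta(A)\le2\|A-S\|_*\quad\text{for every symmetric PSD }S.\tag{3}$$

**Theorem 1 (Sharp certificate).** Under Assumption 1,
$$\mathrm{Gap}\le\sigma^2\,\mathbb E\,\Delta(J).$$
Equality holds whenever $\hat y=O\nabla\Psi$ with $O$ orthogonal and $\Psi$ convex.

The natural scale is $n\sigma^2$, so we set
$$g=\frac{\mathrm{Gap}}{n\sigma^2},\qquad \delta=\frac1n\mathbb E\,\Delta(J).$$
The theorem says that $g\le\delta$. For $\beta$-Lipschitz $\hat y$, both numbers lie in $[0,2\beta]$.

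**Example: linear algorithms.** On least squares, SGD with a fixed batch order and momentum has outputs affine in $y$. By the polar decomposition of $J$, every affine map is an equality case. Its gap is therefore exactly $\sigma^2\Delta(J)$.

**The underlying inequality.** Gaussian integration by parts turns the term $\mathbb E\langle\hat y(y'),y'-y_0\rangle$ in (2) into $\sigma^2\mathbb E\operatorname{tr}J$. The remaining term involves an unknown coupling, and the following theorem controls it.

**Theorem 2 (Gaussian isoperimetry for vector fields).** Let $X\sim N(0,I_n)$ and $Y\sim N(0,I_k)$ have any joint distribution. If $v:\mathbb R^n\to\mathbb R^k$ is weakly differentiable, with $v(X)$ and $Dv(X)$ square-integrable, then
$$\mathbb E\langle v(X),Y\rangle\le\mathbb E\|Dv(X)\|_*.\tag{4}$$

The proof, in Appendix A, has three steps. We first show that a smoothed Gaussian maximum, with a prescribed law for the maximizing index, is concave in the covariance matrix. Concavity then bounds the first moments of any partition of Gaussian space. Finally, that bound limits how quickly the maximal correlation with a Gaussian can decay as $X$ is gradually revealed.

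### 2.2 Recovery and estimation

**Does retraining recover the model?** The second criterion of success in [16] is that training with the explicit regularizer reproduces the original model. Here retraining means global minimization.

**Theorem 3 (Recovery).**

1. *Outputs.* Suppose $f$ is onto and $\hat y$ is $\beta$-Lipschitz. There is a regularizer whose global minimizers almost surely exist and have outputs $\hat y_{\mathcal R}$ satisfying
$$\frac{\mathbb E\|\hat y_{\mathcal R}-\hat y\|^2}{n\sigma^2}\le6(\beta^2g)^{2/3}\le6(\beta^2\delta)^{2/3}.$$
2. *Weights.* Suppose instead that $\hat\theta$ is continuous and that, for some $a>0$ and all $y,y'$, we have $\langle\hat y(y)-\hat y(y'),y-y'\rangle\ge a\|y-y'\|^2$. There is a regularizer whose unique global minimizer at almost every $y$ is $\hat\theta(T(y))$, where $T$ preserves the label distribution and
$$\mathbb E\|T(y)-y\|^2\le\frac{\sigma^2}{a^2}\,\mathbb E\|J-J^\top\|_F^2.$$

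In the second case, retraining returns exactly the weights that the algorithm would have produced from perturbed labels. The asymmetry of influence controls the size of the perturbation.

**What does a large defect mean?** Small, rapid oscillations in $\hat y$ can make the defect large while barely changing the gap. A bound on second derivatives rules this out.

**Proposition 2 (Converse).** Suppose $\hat y$ is $\beta$-Lipschitz and twice weakly differentiable, with $\mathbb E\|J\|_F^2+\sigma^2\mathbb E\|D^2\hat y\|_F^2\le\kappa^2n$. Then
$$g\le\delta\le5\,\kappa^{1/2}(\beta^2g)^{1/6}.$$

For such algorithms, a large defect rules out every regularizer at once.

**How many runs are needed?** The defect is a spectral sum, so standard trace estimation [10] applies. A product with $J$ or $J^\top$ is one forward-mode or reverse-mode derivative through training.

**Proposition 3 (Estimation).** Suppose $\hat y$ is $\beta$-Lipschitz and $0<\varepsilon\le\beta$. Then $\delta$ can be estimated within $\varepsilon$, with probability $1-\eta$, from $O(\beta^2\varepsilon^{-2}\log(2/\eta))$ independent training runs and $O(\beta/\varepsilon)$ such products per run.

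## 3 Applications

**Refitted coefficients.** Gradient matching is often performed separately at each endpoint, so that the fitted coefficients vary with the data. A few such coefficients can be absorbed into one fixed regularizer.

**Corollary 1 (Local fits imply global optimality).** Let $\hat y$ be $\beta$-Lipschitz. Let $f$, $b$ and $\mathcal R(\theta,\Lambda)$ be $C^2$, with $\Lambda\in\mathbb R^r$. Suppose that, on an open set of labels of probability at least $1-\eta$, the maps $\hat\theta(y)$ and $\hat\Lambda(y)$ are differentiable and $\hat\theta(y)$ is a local minimizer of $\mathcal L(\cdot,y)+\mathcal R(\cdot,\hat\Lambda(y))$. Then
$$g\le\beta\Big(\frac{3r}{n}+2\eta\Big).$$

Neither the loss nor the fitted penalty needs to be convex. The order $r/n$ is optimal. Take $f(\theta)=\theta$, squared error, and the penalty $\sum_{i\le r}\lambda_i\theta_i$ with $\hat\lambda_i=2y_i$. The resulting algorithm flips the signs of $r$ labels, so $\beta=1$ and $g=2r/n$.

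**Data-dependent early stopping.** Gradient flow with a kernel matrix $K\succ0$ has outputs $(I-e^{-tK})y$. Stop it when the residual $e=e^{-tK}y$ first has norm at most a given positive tolerance. The quadratic penalty of [1] then depends on the labels through $t$. Wherever $t>0$, implicit differentiation gives
$$J=I-e^{-tK}+\frac{(Ke)(e^{-tK}e)^\top}{\langle e,Ke\rangle}.$$
The last term has rank one and norm at most $\sqrt{\lambda_{\max}(K)/\lambda_{\min}(K)}$. Theorem 1 and (3) therefore give one fixed regularizer with
$$\mathrm{Gap}\le2\sigma^2\sqrt{\lambda_{\max}(K)/\lambda_{\min}(K)}.$$

**Influence functions in deep networks.** Influence functions [11] approximate $J$ by $S=Df\,B^{-1}Df^\top$, where $B\succ0$ is a damped curvature matrix at the trained weights. This $S$ is symmetric PSD, however much the learned features depend on the labels. Hence $\mathrm{Gap}\le2\sigma^2\mathbb E\|J-S\|_*$. If influence functions are accurate in this averaged sense, a global implicit regularizer exists to the same accuracy.

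**Gaussian partitions.** Theorem 2 also has a geometric consequence. Fix distinct points $v_1,\dots,v_q\in\mathbb R^k$. For a partition $\Omega$ of $\mathbb R^n$ into $q$ sets of locally finite perimeter, let $a_{ij}$ be the Gaussian surface area of the common reduced boundary of cells $i$ and $j$. Put
$$\mathrm{Per}(\Omega)=\sum_{i<j}\|v_i-v_j\|\,a_{ij}.$$

**Corollary 2 (Multi-bubbles with Euclidean tensions).** Let $n\ge k$, and regard $\mathbb R^k$ as a subspace of $\mathbb R^n$. Among partitions with prescribed positive Gaussian masses, $\mathrm{Per}$ is minimized by
$$\Omega_i=\{x:\langle v_i,x\rangle+h_i\ge\langle v_j,x\rangle+h_j\ \text{for all }j\},$$
with the offsets $h_i$ chosen to give those masses.

For the vertices of a regular simplex, this is the minimality statement of the Gaussian multi-bubble theorem [12]. Here the points and their number are arbitrary.

## 4 Conclusions

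For Gaussian labels and Sobolev outputs, the average defect of the influence matrix bounds the distance from training to global regularized minimization. The bound is sharp and requires no candidate family. It can therefore tell us whether a regularizer exists before we try to find an interpretable one.

The result has limits. The regularizer depends on the inputs and on the label distribution, and we do not claim that it is simple or easy to minimize. The estimation and recovery bounds weaken when training is very sensitive to its labels. We have not measured the defect of any particular deep network, and doing so for dropout is a natural next experiment.

## A Proof of the Gaussian inequality

### A.1 Concavity in the covariance

**Setup.** On $\mathbb R^d$, let
$$\varphi(x)=\log\Big(1+\sum_{i=1}^de^{x_i}\Big),\qquad\pi=\nabla\varphi,\qquad H=\nabla^2\varphi\succ0.$$
All derivatives of $\varphi$ of positive order are bounded. For a constant $d\times d$ matrix $B$, write
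$$\varphi_B=\sum_{j,k}B_{jk}\partial_j\partial_k\varphi,\qquad \varphi_{BB}=(\varphi_B)_B.$$
These depend only on the symmetric part $B_s$ of $B$. For symmetric $C$, define the vector field
$$u_C=\operatorname{diag}(C)-2C\pi,$$
where $\operatorname{diag}(C)$ is the vector of diagonal entries. Its Jacobian is $Du_C=-2CH$.

**Lemma 1 (Softmax identities).** For symmetric $C$,
$$\nabla\varphi_C=Hu_C,\qquad\varphi_{CC}=\langle u_C,Hu_C\rangle-2\operatorname{tr}(CHCH).$$
Consequently, for every $B$,
$$\langle\nabla\varphi_B,H^{-1}\nabla\varphi_B\rangle-\varphi_{BB}=2\operatorname{tr}(B_sHB_sH).\tag{5}$$

*Proof.* Fix $x$. Let $E$ equal the basis vector $e_i$ with probability $\pi_i(x)$, and $0$ with the remaining probability. The derivatives of $\varphi$ at $x$ are the cumulants of $E$, and its covariance is $H$.

Put $q=(E-\pi)^\top C(E-\pi)$. Since $E^\top CE=\langle\operatorname{diag}(C),E\rangle$, we have $q=\langle u_C,E\rangle+\pi^\top C\pi$. The formulas for third and fourth cumulants give
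$$\nabla\varphi_C=\mathbb E[q(E-\pi)]=Hu_C,\qquad\varphi_{CC}=\operatorname{Var}(q)-2\operatorname{tr}(CHCH).$$
Finally, $\operatorname{Var}(q)=\langle u_C,Hu_C\rangle$. ∎

The next lemma follows the matrix-weighted Brascamp–Lieb method of [5, 14]. We give the full argument because the form (5) vanishes on antisymmetric matrices.

**Lemma 2 (Weighted variance bound).** For every nondegenerate Gaussian measure $\nu$ on $\mathbb R^d$ and every symmetric $C$,
$$\min_{c\in\mathbb R^d}\int\langle u_C-c,H(u_C-c)\rangle\,d\nu\le2\int\operatorname{tr}(CHCH)\,d\nu.$$

*Proof.* Write $d\nu=e^{-U}dx$, with $U$ a convex quadratic. Work in the Hilbert space of vector fields with inner product $(a,a')=\int\langle a,Ha'\rangle\,d\nu$. It contains the constants and $u_C$. The formal adjoint of $\partial_j$ is
$$\partial_j^*=-\partial_j-\Gamma_j,\qquad\Gamma_j=H^{-1}\partial_jH-(\partial_jU)I.$$
Put $\mathcal N=\sum_j\partial_j^*\partial_j$.

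*Step 1: a lower bound for $\mathcal N$.* Let $a$ be a smooth, compactly supported vector field. Let $B=Da$, with columns $B_j=\partial_ja$. The commutation rule $\partial_k\partial_j^*=\partial_j^*\partial_k-(\partial_k\Gamma_j)$ gives
$$(\mathcal Na,\mathcal Na)=\sum_{j,k}(\partial_kB_j,\partial_jB_k)-\sum_{j,k}\big((\partial_k\Gamma_j)B_j,B_k\big).$$
The first sum is nonnegative because $\partial_kB_j=\partial_jB_k$. For the second, we have
$$-H\,\partial_k\Gamma_j=(\partial_kH)H^{-1}(\partial_jH)-\partial_j\partial_kH+(\partial_j\partial_kU)H.$$
The last term contributes $\sum_{j,k}(\partial_j\partial_kU)\langle B_j,HB_k\rangle$. This is the trace of a product of two PSD matrices, so it is nonnegative. With $B$ frozen at the point under consideration,
$$\sum_j(\partial_jH)B_j=\nabla\varphi_B,\qquad\sum_{j,k}B_k^\top(\partial_j\partial_kH)B_j=\varphi_{BB}.$$
The other two terms therefore contribute the left side of (5), and
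$$(\mathcal Na,\mathcal Na)\ge2\int\operatorname{tr}(B_sHB_sH)\,d\nu.\tag{6}$$

*Step 2: testing against $u_C$.* Let $c$ be the minimizing constant, so that $u=u_C-c$ is orthogonal to the constants. Since $Du=-2CH$ and $HCH$ is symmetric,
$$(u,\mathcal Na)=\int\operatorname{tr}\big((Du)^\top HB\big)\,d\nu=-2\int\operatorname{tr}(CHB_sH)\,d\nu.$$
Only the symmetric part of $B$ appears, and this is the part that (6) controls. By Cauchy–Schwarz,
$$(u,\mathcal Na)^2\le2\,(\mathcal Na,\mathcal Na)\int\operatorname{tr}(CHCH)\,d\nu.\tag{7}$$

*Step 3: density.* Suppose $w$ is orthogonal to every $\mathcal Na$. Then $\mathcal Nw=0$ in distributions. The operator $\mathcal N$ is minus the componentwise Laplacian plus first-order terms with smooth coefficients, so $w$ is smooth by elliptic regularity.

Test the equation against $\chi^2w$, where $\chi$ is a smooth, compactly supported scalar function. Cauchy–Schwarz gives
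$$\sum_j(\chi\partial_jw,\chi\partial_jw)\le4\|\nabla\chi\|_\infty^2\,(w,w).$$
Take $\chi(x)=\chi_0(x/R)$, with $\chi_0=1$ near zero, and let $R\to\infty$. This shows that $w$ is constant.

Hence $u$ is a limit of fields $\mathcal Na$. Passing to this limit in (7) proves the lemma. ∎

Now let $\Sigma$ be a PSD matrix and $\xi\sim N(0,\Sigma)$. Let $m$ lie in the open simplex $\{m_i>0,\ \sum_{i=1}^dm_i<1\}$. Define
$$F(\Sigma,m)=\min_{h\in\mathbb R^d}\big\{\mathbb E\varphi(h+\xi)-\langle m,h\rangle\big\}.$$
The objective is strictly convex. It is coercive because $\mathbb E\varphi(h+\xi)\ge\max(0,h_1,\dots,h_d)$. At its unique minimizer $h$, put $\bar H=\mathbb EH(h+\xi)\succ0$. By the implicit function theorem, $F$ is smooth in $m$, and
$$\mathbb E\pi(h+\xi)=m,\qquad\nabla_m^2F=-\bar H^{-1}.\tag{8}$$

**Proposition 4 (Concavity).** The function $\Sigma\mapsto F(\Sigma,m)$ is concave. For all PSD $\Sigma,\Sigma'$, with $\bar H$ evaluated at $(\Sigma,m)$,
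$$F(\Sigma',m)\le F(\Sigma,m)+\tfrac12\operatorname{tr}\big((\Sigma'-\Sigma)\bar H\big).\tag{9}$$

*Proof.* First let $\Sigma\succ0$, and differentiate along $\Sigma+tC$ at $t=0$. For fixed $h$, the heat equation shows that the first two derivatives of $\mathbb E\varphi(h+\xi)$ are $\frac12\mathbb E\varphi_C$ and $\frac14\mathbb E\varphi_{CC}$.

Accounting for the motion of the minimizer gives $\dot F=\frac12\operatorname{tr}(C\bar H)$ and
$$4\ddot F=\mathbb E\varphi_{CC}-\langle\mathbb E\nabla\varphi_C,\bar H^{-1}\mathbb E\nabla\varphi_C\rangle,$$
with all functions evaluated at $h+\xi$. By Lemma 1, the right side equals
$$\min_c\mathbb E\langle u_C-c,H(u_C-c)\rangle-2\,\mathbb E\operatorname{tr}(CHCH).$$
This is nonpositive by Lemma 2 with $\nu=N(h,\Sigma)$. Both claims follow for positive definite matrices.

For singular matrices, add $\epsilon I$ and let $\epsilon\to0$. The objectives and their derivatives converge uniformly, so the minimizers, $F$ and $\bar H$ converge as well. ∎

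### A.2 First moments of a partition

**Setup.** For a square-integrable random vector $V\in\mathbb R^k$, let $M(V)$ be the supremum of $\mathbb E\langle V,Y\rangle$ over couplings with $Y\sim N(0,I_k)$. We use three elementary properties.

1. $M(c+sV)=sM(V)\ge0$ for $c\in\mathbb R^k$ and $s\ge0$.
2. $|M(V)-M(V')|\le\sqrt k\,(\mathbb E\|V-V'\|^2)^{1/2}$. This follows by gluing couplings and applying Cauchy–Schwarz.
3. $M(AG)=\|A\|_*$ for a matrix $A$ and a standard Gaussian vector $G$. Indeed, $AG$ has the law of $SY'$, where $S=(AA^\top)^{1/2}$ and $Y'\sim N(0,I_k)$. Moreover, $2\langle SY',Y\rangle\le\langle SY',Y'\rangle+\langle SY,Y\rangle$, with equality when $Y=Y'$.

Fix points $v_0=0,v_1,\dots,v_d\in\mathbb R^k$. Let $\Sigma$ be the Gram matrix of $v_1,\dots,v_d$, and put $\ell=\log(d+1)$. A random index $I\in\{0,\dots,d\}$ *has law $m$* if $\mathbb P(I=i)=m_i$ for $i\ge1$. In that case we write $M(m)=M(v_I)$.

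**Lemma 3 (Smoothing error).** For every $m$ in the open simplex,
$$M(m)\le F(\Sigma,m)\le\operatorname{tr}(\Sigma\bar H)+\ell\le M(m)+\ell.$$

*Proof.* Realize $\xi_i=\langle v_i,Y\rangle$, and put $\xi_0=h_0=0$. In any coupling, $\xi_I+h_I\le\varphi(h+\xi)$. Taking expectations gives the first inequality.

The difference $\varphi(x)-\langle\pi(x),x\rangle$ is the entropy of a distribution on $d+1$ points, so it is at most $\ell$. By (8), $F\le\mathbb E\langle\pi(h+\xi),\xi\rangle+\ell$.

Gaussian integration by parts shows that this last expectation equals $\operatorname{tr}(\Sigma\bar H)$. It also equals $\mathbb E\langle v_I,Y\rangle$ when $I$ is drawn with conditional probabilities $\pi(h+\xi)$. That index has law $m$, so the expectation is at most $M(m)$. ∎

**Lemma 4 (Moment bound).** Let $G\sim N(0,I_n)$ be coupled arbitrarily with an index $I$ of law $m$. Let $Z$ be the $d\times n$ matrix with rows $\mathbb E[G\,\mathbf 1\{I=i\}]$. Then
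$$Q:=\operatorname{tr}(Z^\top\bar H^{-1}Z)\le F(\Sigma,m)+\ell.$$

*Proof.* Let $w_1,\dots,w_d$ be the rows of $\bar H^{-1}Z$, let $\Sigma'$ be their Gram matrix, and put $w_0=0$. Then
$$\mathbb E\langle w_I,G\rangle=Q=\operatorname{tr}(\Sigma'\bar H).$$
Apply the first inequality of Lemma 3 to the points $w_i$, and then apply (9):
$$Q\le F(\Sigma',m)\le F(\Sigma,m)+\tfrac12Q-\tfrac12\operatorname{tr}(\Sigma\bar H).$$
Thus $Q\le2F(\Sigma,m)-\operatorname{tr}(\Sigma\bar H)$. By Lemma 3, this is at most $F(\Sigma,m)+\ell$. ∎

### A.3 Revealing the Gaussian

For $0<s<1$, write $M_s(v,x)=M\big(v(x+sG)\big)$, where $x$ is fixed and $G\sim N(0,I_n)$.

**Lemma 5 (Decay of correlation).** If $v:\mathbb R^n\to\mathbb R^k$ is bounded and measurable, then
$$s\,M(v(X))\le\mathbb E\,M_s\big(v,\sqrt{1-s^2}\,X\big).\tag{10}$$

*Proof.* By uniform approximation and property 2, we may assume that $v$ takes finitely many values. Discard those taken on null sets, and translate the others to $v_0=0,v_1,\dots,v_d$. The case $d=0$ is trivial.

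For $0\le t<1$, put
$$m_i(t,x)=\mathbb P\big(v(x+\sqrt{1-t}\,G)=v_i\big).$$
The map $m$ is smooth, takes values in the open simplex, and solves the backward heat equation. Its Jacobian in $x$ is $Z/\sqrt{1-t}$, where $Z$ is the matrix in Lemma 4 for the index of $v(x+\sqrt{1-t}\,G)$.

Let $W_t$ be a standard Brownian motion in $\mathbb R^n$, and set
$$N_t=\frac{F(\Sigma,m(t,W_t))+\ell}{\sqrt{1-t}}.$$
By Itô's formula and (8), the drift of $N_t$ is
$$\frac{F+\ell-\operatorname{tr}(Z^\top\bar H^{-1}Z)}{2(1-t)^{3/2}}.$$
This is nonnegative by Lemma 4. Lemma 3 shows that $F$ is bounded on the simplex. Hence $N_t$ is a bounded local submartingale on $[0,1-s^2]$, and therefore a submartingale.

Using Lemma 3 at both ends of this interval gives
$$M(v(X))\le N_0\le\mathbb EN_{1-s^2}\le\frac{\mathbb EM_s(v,W_{1-s^2})+2\ell}{s}.$$
Apply this to $\lambda v$, divide by $\lambda$, and let $\lambda\to\infty$. The number $\ell$ does not change under scaling, so (10) follows. ∎

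**Proof of Theorem 2.** First let $v$ be smooth and compactly supported. Taylor's theorem and properties 1–3 give
$$M_s(v,x)\le s\|Dv(x)\|_*+C_vs^2,$$
uniformly in $x$. Insert this into (10), divide by $s$, and let $s\to0$. We obtain $M(v(X))\le\mathbb E\|Dv(X)\|_*$.

Smooth, compactly supported maps are dense in the Gaussian Sobolev space $W^{1,2}$. Both sides of the inequality are continuous in its norm, which proves (4). ∎

## B Guarantees for the regularizer

We use Brenier's theorem in the following form ([4]; [20, Theorem 2.12]). If $y$ is a nondegenerate Gaussian vector and $\mu$ has finite second moment, there is a convex $\Phi:\mathbb R^n\to\mathbb R$ with $\nabla\Phi(y)\sim\mu$. The pair $(y,\nabla\Phi(y))$ is the unique coupling of these two laws that maximizes the expected inner product.

The Gaussian Poincaré inequality shows that $\Phi(y)$ is integrable. So is $\Phi^*(\nabla\Phi(y))=\langle y,\nabla\Phi(y)\rangle-\Phi(y)$.

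**Proof of Proposition 1.** Apply Brenier's theorem to the law of $\hat y$. By gluing, there is a coupling with $\hat y(y')=\nabla\Phi(y)$. It attains the maximum in (2), whose value is
$$D=\mathbb E\langle y,\nabla\Phi(y)\rangle-\mathbb E\langle y,\hat y(y)\rangle.$$

For the upper bound, Fenchel's inequality gives
$$\mathcal L(\theta,y)+\mathcal R^\star(\theta)-c(y)=\Phi^*(f(\theta))-\langle y,f(\theta)\rangle\ge-\Phi(y).$$
Wherever $\Phi$ is differentiable, equality holds exactly when $f(\theta)=\nabla\Phi(y)$. The range of $f$ is σ-compact and contains $\hat y(y)$, so it contains $\nabla\Phi(y)$ almost surely. This proves the statement about minimizers. The expected excess for $\mathcal R^\star$ is
$$\mathbb E\big[\Phi^*(\hat y)+\Phi(y)-\langle y,\hat y\rangle\big]=D,$$
because $\hat y$ and $\nabla\Phi(y)$ have the same law.

For the lower bound, take any $\mathcal R$ with finite expected excess, and put $\alpha(y)=(b+\mathcal R)(\hat\theta(y))$. Comparison with $\hat\theta(y')$ shows that the excess at $y$ is at least
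$$\alpha(y)-\alpha(y')+\langle y,\hat y(y')-\hat y(y)\rangle.$$
In particular, $\alpha(y)-\alpha(y')$ has integrable positive part. If $\alpha$ is truncated at $\pm N$, this difference has mean zero. Monotone convergence of its positive and negative parts shows that the untruncated difference also has mean zero. The expected excess is therefore at least $D$. ∎

**Proof of Theorem 1.** Write $y=y_0+\sigma z$ and $v(z)=\hat y(y)/\sigma$, so that $Dv=J$. For every coupling, Theorem 2 and Gaussian integration by parts give
$$\mathbb E\langle\hat y(y'),y-y'\rangle=\sigma^2\big(\mathbb E\langle v(z'),z\rangle-\mathbb E\langle v(z'),z'\rangle\big)\le\sigma^2\mathbb E\Delta(J).\tag{11}$$
Now apply Proposition 1.

If $\hat y=O\nabla\Psi$, take $z=Oz'$. Then $\mathbb E\langle v(z'),z\rangle=\mathbb E\operatorname{tr}\nabla^2\Psi=\mathbb E\|J\|_*$, so (11) is an equality. ∎

**Proof of Theorem 3.** *Outputs.* If $g=0$, the regularizer $\mathcal R^\star$ works. Otherwise, fix $\lambda>0$ and let $\Psi$ be a Brenier potential for the law of $\hat y(y)+\lambda(y-y_0)$. Choose a coupling with
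$$\nabla\Psi(y)=\hat y(y')+\lambda(y'-y_0).$$
Optimality gives $\mathbb E\langle\nabla\Psi(y),y-y'\rangle\ge0$. Also, $\mathbb E\langle y'-y_0,y-y'\rangle=-\frac12\mathbb E\|y-y'\|^2$. Together with (2), these imply $\mathbb E\|y-y'\|^2\le2\,\mathrm{Gap}/\lambda$. The Lipschitz bound now gives
$$\Big(\frac{\mathbb E\|\nabla\Psi(y)-\hat y(y)\|^2}{n\sigma^2}\Big)^{1/2}\le\beta\sqrt{2g/\lambda}+\lambda=(1+\sqrt2)(\beta^2g)^{1/3}\tag{12}$$
for $\lambda=(\beta^2g)^{1/3}$.

To obtain a finite regularizer, replace $\Psi$ by $\Psi_\epsilon=\Psi+\frac\epsilon2\|\cdot-y_0\|^2$, whose conjugate is finite everywhere. Since $f$ is onto, the minimizers for $\mathcal R=\Psi_\epsilon^*\circ f-b$ almost surely exist and have outputs $\nabla\Psi_\epsilon(y)$. As $(1+\sqrt2)^2<6$, a small enough $\epsilon$ gives the claim.

*Weights.* The hypothesis makes $\hat y$ injective. Let $\mathcal R$ equal $\mathcal R^\star$ on the σ-compact range of $\hat\theta$, and $+\infty$ elsewhere. By the proof of Proposition 1, the unique minimizer is almost surely $\hat\theta(y')$, where
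$$y'=T(y)=\hat y^{-1}(\nabla\Phi(y)).$$
The vector $y'$ has the law of $y$. Apply (11), with this coupling, to the map $y\mapsto\hat y(y)-\frac a2y$:
$$\mathrm{Gap}+\frac a4\mathbb E\|y-y'\|^2\le\sigma^2\,\mathbb E\Delta\big(J-\tfrac a2I\big).$$
Write $J-\frac a2I=S+N$, with $S$ symmetric and $N=(J-J^\top)/2$. Then $S\succeq\frac a2I$ almost everywhere, and
$$\|S+N\|_*\le\tfrac12\|S^{1/2}\|_F^2+\tfrac12\|S^{-1/2}(S+N)\|_F^2=\operatorname{tr}S+\tfrac12\operatorname{tr}(N^\top S^{-1}N).$$
Thus $\Delta(S+N)\le\|N\|_F^2/a$. Since $\mathrm{Gap}\ge0$, the claim follows. ∎

**Proof of Proposition 2.** Use the normalized map $v$ from the proof of Theorem 1. By (12), whose proof does not use surjectivity of $f$, there is a gradient $w$ of a convex function with $\|v-w\|_{L^2}\le\rho\sqrt n$, where $\rho=\sqrt6(\beta^2g)^{1/3}$. If $g=0$, Proposition 1 lets us take $w=v$.

Let $P_t$ be the Ornstein–Uhlenbeck semigroup. It preserves gradients of convex functions, so $DP_tw$ is symmetric PSD. On Hermite degree $j$, use $je^{-2tj}\le1/(4t)$ and $j(1-e^{-tj})^2\le tj^2$. These give
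$$\|DP_t(v-w)\|_{L^2}\le\frac{\rho\sqrt n}{2\sqrt t},\qquad\|D(v-P_tv)\|_{L^2}\le\kappa\sqrt{tn}.$$
By (3) and $\|A\|_*\le\sqrt n\|A\|_F$, we obtain $\delta\le\rho/\sqrt t+2\kappa\sqrt t$. The infimum over $t$ is $2\sqrt{2\rho\kappa}\le5\kappa^{1/2}(\beta^2g)^{1/6}$. ∎

**Proof of Proposition 3.** By Jackson's approximation theorem, there is a polynomial $P$ of degree $O(\beta/\varepsilon)$ with $\big|P(x^2)-|x|\big|\le\varepsilon/2$ on $[-\beta,\beta]$. Draw labels and an independent uniform sign vector $\zeta$. The statistic
$$\frac1n\,\zeta^\top\big(P(J^\top J)-J\big)\zeta$$
requires $O(\beta/\varepsilon)$ products. Its absolute value is at most $3\beta$, and its mean is within $\varepsilon/2$ of $\delta$. Average independent copies and apply Hoeffding's inequality. ∎

## C Proofs for the applications

**Proof of Corollary 1.** On the given open set, let $B\succeq0$ be the Hessian in $\theta$ of the penalized loss at $\hat\theta(y)$. Differentiating the stationarity condition gives
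$$B\,D\hat\theta+(\partial_\Lambda\nabla_\theta\mathcal R)\,D\hat\Lambda=Df^\top.$$
Let $\Pi$ be the orthogonal projection onto $\ker D\hat\Lambda$, which has codimension at most $r$. Since $J=Df\,D\hat\theta$,
$$\Pi J^\top\Pi=\Pi\,D\hat\theta^\top B\,D\hat\theta\,\Pi$$
is symmetric PSD. The remainder
$$J-\Pi J\Pi=(I-\Pi)J+\Pi J(I-\Pi)$$
has nuclear norm at most $2r\beta$ and trace at least $-r\beta$. Hence $\Delta(J)\le3r\beta$ on the open set. Elsewhere, $\Delta(J)\le2n\beta$. Apply Theorem 1. ∎

**Proof of Corollary 2.** We may assume that $\mathrm{Per}(\Omega)<\infty$. Let $v=\sum_iv_i\mathbf 1_{\Omega_i}$. Its distributional Jacobian is carried by the interfaces. On interface $ij$ it has density $(v_j-v_i)\mathbf n_{ij}^\top$, where $\mathbf n_{ij}$ is the unit normal pointing from cell $i$ to cell $j$. The nuclear norm of this density is $\|v_i-v_j\|$.

Differentiate the Gaussian kernel representation of $P_tv$. The triangle inequality and Gaussian invariance of $P_t$ give
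$$\mathbb E\|DP_tv(X)\|_*\le e^{-t}\,\mathrm{Per}(\Omega).$$
Apply Theorem 2 to $P_tv$ and let $t\to0$. We obtain $M(v(X))\le\mathrm{Per}(\Omega)$, and the left side depends only on the points $v_i$ and the prescribed masses.

Brenier's theorem for a finitely supported target supplies offsets $h_i$ that realize these masses. For the resulting partition, $\mathbf n_{ij}=(v_j-v_i)/\|v_j-v_i\|$. The divergence theorem then gives
$$\mathrm{Per}(\Omega)=\mathbb E\langle v(X),X\rangle\le M(v(X)).$$
This partition therefore attains the lower bound. ∎

## D Related work on certifying regularization

**Existence of regularizers.** The impossibility results in [6, 19, 21] concern regularizers that are independent of the whole dataset or restricted in form. Ours may depend on the inputs, as the least-squares penalty of [1] does.

The exact relation between penalized estimation and gradients of convex functions is known [9], and Jacobian symmetry has been used to rule out regularizers for denoisers [15]. The label Jacobian is studied as a measure of influence in [8]. Proposition 1 restates transport duality for the Monge gap [18]. The contribution of Theorem 1 is to bound that global quantity sharply by an average of local ones.

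**Gaussian isoperimetry.** For $k=1$, Theorem 2 follows from Gaussian isoperimetry, in the form of Ehrhard's rearrangement inequality [7]. Milman and Neeman [12] treat equal surface tensions and at most $n+1$ cells, using second variations and the regularity theory of minimizing clusters. They also prove uniqueness of the minimizer, which we do not address.

**Sources of the method.** The submartingale in Lemma 5 is modeled on semigroup and martingale proofs of Gaussian isoperimetry [2, 3]. Inverse Hessians of the isoperimetric profile also play a central role in [12]. Identity (5) is a real-variable form of the classical curvature formula for the Fubini–Study metric, and Lemma 2 uses the method of Raufi [14] and Cordero-Erausquin [5]. We know of no earlier statement of Theorem 2 for general vector-valued maps.
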